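# ON BEST APPROXIMATIONS BY POLYNOMIALS IN FREELY INDEPENDENT OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Haar uniqueness theorem in any number of noncommuting variables. Let $x_1,\dots,x_d$ be freely independent bounded self-adjoint operators whose distributions $\mu_i$ have no atoms and satisfy $\int|t-\lambda|^{-2}d\mu_i(t)=\infty$ at every point $\lambda$ of their support. Then every element of the $C^*$-algebra they generate has exactly one best approximation, in the operator norm, by polynomials in $x_1,\dots,x_d$ of degree at most $m$. The corresponding statement for commuting variables is false. The result also holds for polynomials in complex linear combinations of the $x_i$, and it implies that best polynomial approximations of a fixed polynomial in independent Gaussian matrices converge as the matrix size grows. Under the same assumptions we obtain a two-sided division with remainder, and we show that a nonzero polynomial of degree $n$ has at most $n$ zeros among the irreducible representations. A similar finiteness theorem holds in the reduced $C^*$-algebra of a free group.

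**Key words.** matrix approximation problems, polynomials in matrices, matrix 2-norm, Chebyshev subspaces, free independence, random matrices

**AMS subject classifications.** 41A52, 15A60, 46L54, 46L05

## 1. Introduction.

For a continuous function $f$ on an infinite compact set $\Omega\subset\mathbb C$, the problem

$$\min_{\deg p\le m}\ \max_{z\in\Omega}|f(z)-p(z)| \tag{1.1}$$

has exactly one solution. By the theorem of Haar and Kolmogorov, the reason is that a nonzero polynomial of degree at most $m$ has at most $m$ zeros; see [2]. Uniqueness is lost in several variables. For example, let $f=(1-t_1^2)T_3(t_2)$ on $[-1,1]^2$, where $T_3$ is the Chebyshev polynomial. Its distance from the polynomials of degree two is 1, as one sees on the line $t_1=0$, and this distance is attained by $\varepsilon t_1^2$ whenever $|\varepsilon|\le1$. Mairhuber's theorem [13] shows that no other choice of real approximating functions avoids the difficulty; see also [18].

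Liesen and Tichý [11] replaced the variable in (1.1) by a matrix $A$ and the maximum norm by the matrix 2-norm. Extending results of Greenbaum and Trefethen [7] on the ideal Arnoldi and ideal GMRES problems, they proved that the best approximation of a polynomial in $A$ by polynomials of lower degree is unique whenever its error is positive. Their proof rests on division with remainder, which is particular to one variable.

We study the same problem for a tuple $A=(A_1,\dots,A_d)$ of $N\times N$ matrices,

$$\min_{\deg p\le m}\|f(A)-p(A)\|, \tag{1.2}$$

where $f$ and $p$ are polynomials in noncommuting variables. If the $A_i$ are Hermitian and commute, then (1.2) is a scalar problem on the joint spectrum, and it inherits the nonuniqueness above. At the other extreme are matrices whose eigenvector bases are unrelated. For large $N$ these are described by *freely independent* operators $x=(x_1,\dots,x_d)$ [20], in the sense that

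$$\lim_{N\to\infty}\|p(A^{(N)})\|=\|p(x)\|\quad\text{for every polynomial }p. \tag{1.3}$$

Haagerup and Thorbjørnsen [8] proved that (1.3) holds almost surely for independent normalized GUE matrices, with semicircular $x_i$. Collins and Male [4] proved it for $A_i=U_iD_iU_i^*$, where the $U_i$ are independent Haar unitaries and the $D_i$ are real diagonal. Here the eigenvalue distribution of $D_i$ must converge to the distribution $\mu_i$ of $x_i$, and its spectrum to $\Omega_i\equiv\operatorname{supp}\mu_i$. Let $\mathcal A$ be the unital $C^*$-algebra generated by the $x_i$. We arrive at the following question: *Does the problem*

$$\min_{\deg p\le m}\|f-p(x)\| \tag{1.4}$$

*have a unique solution for every $f\in\mathcal A$?*

In this paper we show that it does, for all $d$ and $m$, if the $x_i$ are self-adjoint and

$$\mu_i\text{ has no atoms},\qquad \int\frac{d\mu_i(t)}{|t-\lambda|^2}=\infty\quad\text{for all }\lambda\in\Omega_i,\qquad i=1,\dots,d. \tag{1.5}$$

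This is Theorem 3.5. Condition (1.5) holds for the semicircle, arcsine and uniform laws, and every compact subset of $\mathbb R$ without isolated points is the support of such a measure (see Section 5). The theorem also covers polynomials in complex linear combinations of the $x_i$, and hence the limits of the nonnormal Ginibre matrices. Theorem 3.6 treats a problem of ideal GMRES type, normalized at a point outside the joint field of values. These results concern the limit $N\to\infty$. They do not contain the theorems of [11], and we do not assert uniqueness in (1.2) for fixed $N$.

General characterizations of best approximations in the operator norm are given in [5, 21] for matrices and in [10, 16, 17] for operator algebras. We use the same duality argument. Approximation by free polynomials in a Hilbert space norm is studied in [1]. We know of no earlier uniqueness theorem for (1.4) with $d\ge2$.

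Behind our theorem is the fact that a polynomial in free variables, like a polynomial in one variable, has only finitely many zeros (Theorem 4.2). It is known that a nonzero polynomial in atomless free variables has no kernel in the defining representation [19], and likewise for the group algebra of a free group [12]. Best approximation, however, involves the kernels in *all* representations of $\mathcal A$. Paschke [14] determined such kernels in special cases for the free group, and conjectured that a nonzero element of the group algebra is annihilated by only finitely many pure states of the reduced $C^*$-algebra. Theorem 4.2(b) proves this when pure states are counted up to unitary equivalence.

Several of our tools have earlier sources. The projections used in Section 2 correspond to the boundary realizations of Kuhn and Steger [9], and counting dimensions by a trace is in the spirit of Linnell's argument [12]. Lemma 3.3 is a form of Cohn's weak algorithm, and the defect in Section 3 is modelled on his characteristic of a module [3].

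## 2. Subspaces with many relations.

In this section the $\mu_i$ are probability measures with compact supports $\Omega_i\subset\mathbb C$ that satisfy (1.5). Thus the $x_i$ are normal, but need not be self-adjoint.

We recall their construction [20]. Let $L_0^2(\mu_i)$ consist of the functions with mean zero, and put

$$H_0\equiv\mathbb C\xi\ \oplus\bigoplus_{r\ge1}\ \bigoplus_{i_1\ne i_2,\ \dots,\ i_{r-1}\ne i_r}L_0^2(\mu_{i_1})\otimes\cdots\otimes L_0^2(\mu_{i_r}).$$

Let $\Pi_i$ be the orthogonal projection onto the summands with $i_1=i$. Then $H_0=L^2(\mu_i)\otimes\ker\Pi_i$, and $x_i$ is multiplication by the variable in the first factor. The map $p\mapsto p(x)$ is injective. The vector $\xi$ defines a faithful trace on $\mathcal A$, so every left invertible element of $\mathcal A$ is invertible.

A *realization* is a unital $*$-representation, on a separable Hilbert space $H$, of the $C^*$-algebra generated by $\mathcal A$ and $\Pi_1,\dots,\Pi_d$. We write $X_i$ and $\Pi_i$ for the images of $x_i$ and $\Pi_i$. Direct sums of two realizations are realizations. The standard extension theorems for states and functionals [15] give three facts:

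- Each irreducible representation of $\mathcal A$ is contained in a realization.
- Each functional of norm one on $\mathcal A$ has the form $a\mapsto\langle aw,v\rangle$, with unit vectors $w,v$ in a realization.
- An element of $\mathcal A$ that has no kernel in any realization is left invertible, hence invertible.

In every realization the $\Pi_i$ are mutually orthogonal, and

$$(I-\Pi_i)f(X_i)(I-\Pi_i)=\Big(\int f\,d\mu_i\Big)(I-\Pi_i),\qquad f\in C(\Omega_i). \tag{2.1}$$

Put $L_i\equiv\ker\Pi_i$. By (2.1), the map $f(t)h\mapsto f(X_i)h$ identifies $L^2(\mu_i;L_i)$ with a subspace of $H$. This subspace reduces $X_i$, which acts on it as multiplication by $t$. Its constant functions form $L_i$, and its functions with mean zero lie in $\operatorname{ran}\Pi_i$. Since $\mu_i$ has no atoms, it is orthogonal to all eigenvectors of $X_i$. When $i$ is fixed, we write $e(\cdot)$ for the component of $e\in H$ in this subspace.

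For a finite dimensional subspace $W\subset H$ we define

$$D_i(W)\equiv\{e\in W: X_ie\in W\},\qquad M_i(W)\equiv\overline{\operatorname{span}}\{f(X_i)e: f\in C(\Omega_i),\ e\in W\}.$$

We denote by $[W]$ the closed span of $\mathcal AW$. After fixing representatives $e(\cdot)$ for a basis of $W$, evaluation at $t$ is a linear map on $W$, whose range we call $W(t)$.

We start with a bound on the number of linear relations that the $X_i$ can satisfy on $W$.

**LEMMA 2.1.** *Let $Z$ be the orthogonal projection onto a finite dimensional subspace $W$ of a realization. Then $\dim D_i(W)\le\operatorname{tr}(Z\Pi_i)$ for each $i$, and hence*

$$\sum_{i=1}^d\dim D_i(W)\le\dim W. \tag{2.2}$$

*If $\dim D_i(W)=\operatorname{tr}(Z\Pi_i)$, then the following hold:*

*(1) $M_i(W)\ominus W\subset\operatorname{ran}\Pi_i$.*

*(2) For $\mu_i$-almost every $t$ we have $\dim W(t)=\dim W-\dim D_i(W)$, and each $h\in W(t)$ is the value at $t$ of a vector in $W\cap L^2(\mu_i;L_i)$ of norm at most $\|h\|$.*

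*Proof.* Put $g\equiv\dim W-\dim D_i(W)$. For almost every $t$, evaluation at $t$ annihilates $(X_i-t)D_i(W)$. For all but finitely many $t$, the operator $X_i-t$ is injective on $D_i(W)$. Hence $\dim W(t)\le g$ almost everywhere.

Let $E(t)$ be the orthogonal projection of $L_i$ onto $W(t)$. For $h\in L_i$ define $\widehat h\in L^2(\mu_i;L_i)$ by $\widehat h(t)\equiv E(t)h$. Every $e\in M_i(W)$ satisfies $e(t)\in W(t)$ almost everywhere, so that

$$\langle e,h\rangle=\langle e,\widehat h\rangle,\qquad e\in M_i(W). \tag{2.3}$$

In particular, $Zh=Z\widehat h$. Summing over an orthonormal basis of $L_i$ gives

$$\operatorname{tr}\big(Z(I-\Pi_i)\big)=\sum_h\|Z\widehat h\|^2\le\sum_h\|\widehat h\|^2=\int\dim W(t)\,d\mu_i(t)\le g.$$

This is the first assertion, and (2.2) follows from $\sum_i\Pi_i\le I$.

If equality holds, then $\dim W(t)=g$ almost everywhere, and $\widehat h\in W$ for all $h\in L_i$. Now (1) follows from (2.3). Since $L_i$ is separable, the identity $\widehat h(t)=E(t)h$ holds for all $h$ outside a single null set. This gives (2). ∎

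We call $W$ *tight* if equality holds in (2.2). Then $\dim D_i(W)=\operatorname{tr}(Z\Pi_i)$ for every $i$. For a tight subspace $W$ we define recursively

$$U_i^{1}\equiv M_i(W)\ominus W,\qquad U_i^{r+1}\equiv L_0^2\Big(\mu_i;\bigoplus_{j\ne i}U_j^{r}\Big).$$

Let $U_i$ be the closed span of all $U_i^r$, and let $U_i'\equiv\bigoplus_{j\ne i}U_j$. By Lemma 2.1(1) and induction, these spaces are well defined and $U_i\subset\operatorname{ran}\Pi_i$.

**LEMMA 2.2.** *If $W$ is tight, then for every $i$,*

$$[W]=W\oplus U_1\oplus\cdots\oplus U_d=M_i(W)\oplus L^2(\mu_i;U_i'). \tag{2.4}$$

*Moreover, the orthogonal projection onto $[W]$ maps $\Pi_jW$ into $W$ for every $j$.*

*Proof.* Let $j\neq i$, and let $h\in\operatorname{ran}\Pi_j$ be orthogonal to $W$. By Lemma 2.1(1), $h$ is orthogonal to $M_i(W)$, and hence so is every $f(X_i)h$. By induction, all $U_i^r$ are orthogonal to $W$, and $L^2(\mu_i;U_i')$ is orthogonal to $M_i(W)$.

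Since $U_i=U_i^1\oplus L_0^2(\mu_i;U_i')$, the last two spaces in (2.4) coincide. This common space contains $W$, reduces every $X_i$, and is contained in $[W]$. It therefore equals $[W]$.

Finally, let $e\in W$ and $h\in U_l$. Then $\langle\Pi_je,h\rangle=\langle e,\Pi_jh\rangle=0$, because $\Pi_jh$ is either $h$ or $0$. ∎

The next lemma is the only place where we need the integral in (1.5) to diverge.

**LEMMA 2.3.** *Let $W$ be tight, $\lambda\in\Omega_i$ and $e\in[W]$. If $(X_i-\lambda)e\in W+U_i'$, then $e\in D_i(W)$.*

*Proof.* Write $(X_i-\lambda)e=w+h$ with $w\in W$ and $h\in U_i'$. The component $e_2$ of $e$ in $L^2(\mu_i;U_i')$ satisfies $(t-\lambda)e_2(t)=h$. By (1.5), $h=0$ and $e_2=0$. Thus $e\in M_i(W)$ and $(X_i-\lambda)e\in W$. It remains to show that $e\in W$.

Suppose not, and put $\widetilde W\equiv W+\mathbb Ce$ and $\widetilde D\equiv D_i(W)+\mathbb Ce$. Then $(X_i-\lambda)\widetilde D\subset W$, and $\widetilde W(t)=W(t)$ almost everywhere. By Lemma 2.1(2) and a dimension count, the kernel of evaluation at $t$ on $\widetilde W$ equals $(X_i-t)\widetilde D$ for almost every $t$.

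Let $u$ be a unit vector in $\widetilde W\ominus W$. Using Lemma 2.1(2) again, for almost every $t$ we can write

$$u=w_t+(X_i-t)e_t,\qquad w_t\in W\cap L^2(\mu_i;L_i),\quad\|w_t\|\le\|u(t)\|,\quad e_t\in\widetilde D.$$

Let $G$ be the orthogonal projection onto $\widetilde D\cap\ker(X_i-\lambda)$. It commutes with $X_i$ and annihilates $w_t$. With $u'\equiv(I-G)u$ and $e_t'\equiv(I-G)e_t\in\widetilde D$ we get

$$u'=w_t+(X_i-t)e_t'. \tag{2.5}$$

We have $u'\ne0$. Otherwise $u$ would be an eigenvector of $X_i$ orthogonal to $W$, and hence orthogonal to $M_i(W)$, which contains $u$.

Taking the inner product of (2.5) with $u$ gives $\|u'\|^2=(\lambda-t)\langle e_t',u\rangle$. On the other hand, $X_i-\lambda$ is bounded below on $(I-G)\widetilde D$. For $t$ near $\lambda$, (2.5) therefore gives $\|e_t'\|\le C(1+\|u(t)\|)$. Consequently,

$$|t-\lambda|^{-1}\le C'\,(1+\|u(t)\|)\quad\text{for almost every }t\text{ near }\lambda.$$

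The right hand side is square integrable, which contradicts (1.5). ∎

We can now prove the rigidity property on which the rest of the paper depends.

**THEOREM 2.4.** *Let $W\subset W_1$ be tight subspaces of a realization $H$, with $W_1\subset[W]$. Let $T$ be a linear map from $W_1$ into a realization $H'$ such that $TX_ie=X_i'Te$ for all $e\in D_i(W_1)$ and all $i$. If $T$ vanishes on $W$, then $T=0$.*

*Proof.* Put $N\equiv W_1\ominus W$. For $e\in N$, (2.4) shows that $\Pi_je\in U_j\subset[W]=[W_1]$. The last assertion of Lemma 2.2, applied to $W_1$, gives $\Pi_je\in W_1$. Hence

$$N=N_1\oplus\cdots\oplus N_d,\qquad N_j\equiv N\cap U_j.$$

We first show that

$$TN_j\subset\operatorname{ran}\Pi_j'. \tag{2.6}$$

The graph $\Gamma\subset H\oplus H'$ of $T$ is tight, since $D_i(\Gamma)$ contains the graph over $D_i(W_1)$. It contains $W\oplus0$, so that $[\Gamma]=[W]\oplus[TW_1]$. Let $G'$ be the orthogonal projection onto $[TW_1]$, and let $e\in N_j$. Lemma 2.2, applied to $\Gamma$, shows that $(e,G'\Pi_j'Te)\in\Gamma$. Thus $G'\Pi_j'Te=Te$, and comparing norms gives (2.6).

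Now fix $i$, and put $N_i'\equiv\bigoplus_{j\ne i}N_j$. Let $S$ be a complement of $D_i(W)$ in $D_i(W_1)$. The equality $\dim D_i=\operatorname{tr}(Z\Pi_i)$ for $W$ and for $W_1$ gives $\dim S=\dim N_i$. By Lemma 2.3, for each $\lambda\in\Omega_i$ the map

$$X_i-\lambda:\ S\longrightarrow W_1/(W+N_i')$$

is injective. It is therefore bijective. Hence each $e\in N_i$ can be written as

$$e=(X_i-\lambda)s(\lambda)+w(\lambda)+h(\lambda),\qquad\lambda\in\Omega_i, \tag{2.7}$$

with continuous functions $s$, $w$ and $h$ that take values in $S$, $W$ and $N_i'$, respectively. Applying $T$ gives

$$Te=(X_i'-\lambda)Ts(\lambda)+Th(\lambda),\qquad\lambda\in\Omega_i. \tag{2.8}$$

If finitely many vectors $u_l$ and continuous functions $\gamma_l$ satisfy $\sum_l\gamma_l(\lambda)u_l=0$ on $\Omega_i$, then $\sum_l\gamma_l(X_i)u_l=0$. This follows by expanding the $u_l$ in a basis of their span. We may thus substitute $X_i$ for $\lambda$ in (2.7), and $X_i'$ for $\lambda$ in (2.8). The terms containing $s$ then vanish.

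It follows that the component of $e$ in $L^2(\mu_i;U_i')$ is the function $h(\cdot)$. By (2.6), it also follows that $Te$ is the function $Th(\cdot)$ in $L^2(\mu_i;\ker\Pi_i')$. With $c\equiv\|T|_N\|$ we obtain

$$\|Te\|^2=\int\|Th(t)\|^2d\mu_i(t)\le c^2\int\|h(t)\|^2d\mu_i(t)\le c^2\|e\|^2. \tag{2.9}$$

Suppose that $c>0$, and let $N_*\ne0$ be the span of the maximal right singular vectors of $T|_N$. By (2.6), $N_*$ is the sum of the spaces $N_*\cap N_i$. For $e\in N_*\cap N_i$, equality holds throughout (2.9). Hence $e=h(\cdot)$, and $h(t)\in N_*$ almost everywhere.

The first of these facts shows that $N_*$ is orthogonal to all $U_i^1$. Together they show that if $N_*$ is orthogonal to all $U_j^r$, then it is orthogonal to all $U_i^{r+1}$. So $N_*$ is orthogonal to $U_1\oplus\cdots\oplus U_d$, which contains it. This contradiction proves that $T=0$. ∎

## 3. Uniqueness results.

Let $F\equiv\mathbb C\langle z_1,\dots,z_d\rangle$ be the algebra of polynomials in noncommuting variables. It is a module over itself under left multiplication. Every realization is an $F$-module in which $z_i$ acts as $X_i$.

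For a finite dimensional subspace $V$ of an $F$-module we define its space of *relations* and its *defect* by

$$R(V)\equiv\Big\{(e_1,\dots,e_d)\in V^d:\ \sum_iz_ie_i\in V\Big\},\qquad\delta(V)\equiv\dim V-\dim R(V).$$

The defect is additive on direct sums of modules. A linear map $T$ from $V$ into an $F$-module is *admissible* if $T\sum_iz_ie_i=\sum_iz_iTe_i$ for all $(e_i)\in R(V)$. Restrictions of module homomorphisms are admissible.

**LEMMA 3.1.** *If $T$ is admissible on $V$, then $\delta(V)\ge\delta(\ker T)+\delta(TV)$. If equality holds, then every admissible map on $V$ that vanishes on $\ker T$ has the form $T'T$, with $T'$ admissible on $TV$.*

*Proof.* Applied componentwise, $T$ maps $R(V)$ into $R(TV)$, with kernel contained in $R(\ker T)$. This gives the inequality. In case of equality this map is onto $R(TV)$, and so the induced map $T'$ respects all relations of $TV$. ∎

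**LEMMA 3.2.** *Assume (1.5), and let $V$ and $V_1$ be finite dimensional subspaces of a realization.*

*(1) We have $\delta(V)\ge0$.*

*(2) Suppose that $V\subset V_1\subset[V]$ and $\delta(V)=\delta(V_1)=0$. Then an admissible map from $V_1$ into a realization is zero if it vanishes on $V$.*

*Proof.* Put $V^+\equiv V+\sum_iX_iV$. The map $(e_i)\mapsto\sum_iX_ie_i$ from $V^d$ to $H/V$ has kernel $R(V)$, so that $\dim V^+=d\dim V+\delta(V)$. Since $V\subset D_i(V^+)$, (2.2) gives (1). It also shows that if $\delta(V)=0$, then $V^+$ is tight and $D_i(V^+)=V$.

An admissible map $T$ on $V_1$ extends to $V_1^+$ by

$$e_0+\sum_iX_ie_i\ \mapsto\ Te_0+\sum_iX_i'Te_i.$$

Now (2) follows from Theorem 2.4 with $W=V^+$ and $W_1=V_1^+$. ∎

The following lemma takes the place of the division theorem used in [11].

**LEMMA 3.3.** *Let $K\subset F$ be a nonzero finite dimensional subspace, and let $b\in K$ be a nonzero element of least degree. Then $\delta(K)\ge1$. If $\delta(K)=1$, then every element of $K$ has the form $ab$ with $a\in F$.*

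*Proof.* The map $(p_i)\mapsto\sum_iz_ip_i$ is injective, and it increases the maximal degree by one. Its image $J\subset K$ of $R(K)$ therefore has dimension $\dim R(K)$ and does not contain $b$. Hence $\delta(K)\ge1$.

If $\delta(K)=1$, then $K=\mathbb Cb\oplus J$. Each nonzero $p\in K$ can then be written as $p=\gamma b+\sum_iz_ip_i$, with $p_i\in K$ and $\deg p_i<\deg p$. The assertion follows by induction on the degree. ∎

For the rest of this section the $x_i$ are self-adjoint and satisfy (1.5). Let $y_1,\dots,y_k$ be linearly independent complex linear forms in $z_1,\dots,z_d$. We denote by $\mathcal P_m$ the polynomials in $y_1,\dots,y_k$ of degree at most $m$, with $\mathcal P_{-1}\equiv\{0\}$. The choice $y=z$ gives (1.4). For GUE matrices, the choice $y_j=(z_{2j-1}+\mathrm iz_{2j})/\sqrt2$ gives the polynomials in independent Ginibre matrices that do not involve adjoints.

We will use two simple observations. First,

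$$\delta(S)=1\quad\text{if }\ \mathcal P_{n-1}\subset S\subset\mathcal P_n\ \text{ and }\ n\ge1. \tag{3.1}$$

Indeed, each $p\in S$ without constant term equals $\sum_iz_ip_i$ with $p_i\in\mathcal P_{n-1}$. So $\delta(S)\le1$, and Lemma 3.3 gives equality.

Second, if $q=ab\ne0$, where $q$ and $b$ are polynomials in $y$, then $a$ is a polynomial in $y$. To see this, extend $y$ to a basis of the linear forms, set the new variables to zero, and use that $F$ has no zero divisors.

**LEMMA 3.4.** *Let $q\neq0$ be a polynomial in $y$. Let $w$ and $v$ be vectors in a realization such that*

$$q(X)w=0,\qquad q(X)^*v=0,\qquad w\in[\mathbb Cv].$$

*Then there are polynomials $a$, $b$ and $p$ in $y$ such that*

$$q=ab,\qquad b(x)\text{ is invertible},\qquad p\in\mathcal P_{\deg a-1},\qquad b(X)w=p(X)^*v.$$

*Proof.* We use induction on $n\equiv\deg q$. Put

$$V\equiv\{p(X)^*v:\ p\in\mathcal P_{n-1}\}.$$

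If $w\in V$, we take $a=q$ and $b=1$. This covers $n=0$, where $w=0$. So let $n\ge1$ and $w\notin V$.

Denote by $p^*$ the polynomial obtained from $p$ by reversing all words and conjugating the coefficients. Then $p^*(X)=p(X)^*$. The space $V$ is the image of $\mathcal P_{n-1}^*+\mathbb Cq^*$ under $p\mapsto p(X)v$, and the kernel of this map contains $q^*$. By (3.1) for the forms $y_j^*$, together with Lemmas 3.1, 3.2(1) and 3.3, we have $\delta(V)=0$.

Next consider the admissible map

$$\Theta:\ \mathcal P_n\oplus V\longrightarrow H,\qquad\Theta(p,e)\equiv p(X)w-e,$$

and denote its range by $V_1$. Its kernel is the graph of $p\mapsto p(X)w$ over

$$K\equiv\{p\in\mathcal P_n:\ p(X)w\in V\},$$

so it has the same defect as $K$. Since $q\in K$, Lemmas 3.1–3.3 give

$$1=\delta(\mathcal P_n\oplus V)\ge\delta(K)+\delta(V_1)\ge1+0. \tag{3.6}$$

Hence $\delta(K)=1$ and $\delta(V_1)=0$. By Lemma 3.3 there is a $b_1\in K$ that is a right factor of every element of $K$. In particular, $q=a_1b_1$. Since $w\notin V$, the polynomial $b_1$ is not constant.

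We claim that $b_1(x)$ is invertible. Suppose that $b_1(X')w'=0$ in some realization. The admissible map $(p,e)\mapsto p(X')w'$ then vanishes on $\ker\Theta$. As equality holds in (3.6), Lemma 3.1 yields an admissible map $T$ on $V_1$ with $TV=0$ and $Tw=w'$. Moreover, $V\subset V_1\subset[\mathbb Cv]=[V]$. By Lemma 3.2(2), $w'=0$, which proves the claim.

It follows that $a_1(X)b_1(X)w=0$ and $a_1(X)^*v=0$. Since $\deg a_1<n$, the induction hypothesis applies to $a_1$, $b_1(X)w$ and $v$. It yields $a_1=ab_2$ and a polynomial $p$, and the assertion holds with $b=b_2b_1$. ∎

We are now ready to prove the main result.

**THEOREM 3.5.** *Let $x_1,\dots,x_d$ be freely independent bounded self-adjoint operators whose distributions satisfy (1.5), and let $m\ge0$. Then for every $f\in\mathcal A$ the problem*

$$\min_{p\in\mathcal P_m}\|f-p(x)\| \tag{3.7}$$

*has exactly one minimizer.*

*Proof.* A minimizer exists because $\mathcal P_m$ is finite dimensional. If the value $c$ of (3.7) is zero, then uniqueness follows from the injectivity of $p\mapsto p(x)$. So let $c>0$, and suppose that $p_1\ne p_2$ are minimizers.

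By the Hahn–Banach theorem there is a functional $\varphi$ on $\mathcal A$ of norm one with $\varphi(f)=c$ and $\varphi(p(x))=0$ for all $p\in\mathcal P_m$. Write $\varphi(a)=\langle aw,v\rangle$, with unit vectors $w$ and $v$ in a realization. For $j=1,2$ we have

$$\langle(f-p_j(X))w,v\rangle=c=\|f-p_j(x)\|.$$

Equality in the Cauchy–Schwarz inequality gives $(f-p_j(X))w=cv$ and $(f-p_j(X))^*v=cw$. The nonzero polynomial $q\equiv p_1-p_2$ therefore satisfies $q(X)w=0$ and $q(X)^*v=0$.

The orthogonal projection onto $[\mathbb Cv]$ commutes with $\mathcal A$. We replace $w$ by its image under this projection, which changes neither $\varphi$ nor the last two equations. With $a$, $b$ and $p$ from Lemma 3.4, we get

$$\|b(X)w\|^2=\langle b(X)w,p(X)^*v\rangle=\varphi\big((pb)(x)\big),\qquad pb\in\mathcal P_{\deg q-1}. \tag{3.8}$$

The right hand side is zero. Since $b(x)$ is invertible, $w=0$. Hence $\varphi=0$, a contradiction. ∎

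The same argument applies to a problem of ideal GMRES type. Define the *joint field of values*

$$\mathcal W\equiv\big\{\big(\omega(y_1(x)),\dots,\omega(y_k(x))\big):\ \omega\text{ is a state on }\mathcal A\big\}.$$

For $\lambda\in\mathbb C^k$, let $p(\lambda)$ be the number obtained by substituting $\lambda_j$ for $y_j$.

**THEOREM 3.6.** *Under the assumptions of Theorem 3.5, let $\lambda\in\mathbb C^k\setminus\mathcal W$. Then every $f\in\mathcal A$ has exactly one best approximation from $\{p\in\mathcal P_m:p(\lambda)=0\}$. In particular, exactly one $p\in\mathcal P_m$ with $p(\lambda)=1$ minimizes $\|p(x)\|$.*

*Proof.* We proceed as in the previous proof, with a functional $\varphi\neq0$ that annihilates the smaller subspace. We obtain $u\equiv b(X)w=p(X)^*v\ne0$. The polynomial $p\,(y_j-\lambda_j)\,b$ has degree at most $m$ and vanishes at $\lambda$. Hence

$$\langle(y_j(X)-\lambda_j)u,u\rangle=\varphi\big((p\,(y_j-\lambda_j)\,b)(x)\big)=0,\qquad j=1,\dots,k.$$

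This contradicts $\lambda\notin\mathcal W$. The last assertion is the case $f=1$. ∎

We now return to the matrix problem (1.2).

**COROLLARY 3.7.** *Under the assumptions of Theorem 3.5, let $A^{(N)}$ be tuples of matrices that satisfy (1.3), and let $f\in F$. If $p_N$ is any minimizer of $\|f(A^{(N)})-p(A^{(N)})\|$ over $\mathcal P_m$, then $p_N$ converges to the unique best approximation of $f(x)$. For the random matrices described after (1.3), with limit distributions satisfying (1.5), this holds almost surely.*

*Proof.* On the finite dimensional space $\mathcal P_m+\mathbb Cf$, the seminorms $p\mapsto\|p(A^{(N)})\|$ converge pointwise to the norm $p\mapsto\|p(x)\|$. Hence they converge uniformly on its unit sphere. The sequence $p_N$ is therefore bounded, and each of its limit points solves (3.7). ∎

**REMARK 3.8.** Some restriction on atoms is necessary in Theorem 3.5. Let $d=2$, $y=z$ and $m\ge1$. Suppose that $0$ is an isolated point of $\Omega_1\ne\{0\}$ and that $\mu_2$ has no atoms. The spectral projection $e$ of $x_1$ at $0$ belongs to $\mathcal A$. The algebra $e\mathcal Ae$ is infinite dimensional, since $g\mapsto eg(x_2)e$ is injective on polynomials. So it contains an element $f$ of norm one at distance one from the finite dimensional space $\{ep(x)e:p\in\mathcal P_m\}$. Then $\|f-p(x)\|\ge1$ for all $p\in\mathcal P_m$, with equality for $p=\varepsilon z_1$ whenever $|\varepsilon|\,\|x_1\|\le1$.

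## 4. Division with remainder and zeros of polynomials.

In one variable, uniqueness is tied to two elementary facts: one can divide with a remainder of lower degree, and the number of zeros is at most the degree. Both have counterparts in $\mathcal A$. The division has to be two-sided, and it holds up to closure.

**THEOREM 4.1.** *Under the assumptions of Theorem 3.5, let $q$ be a nonzero polynomial in $y$ of degree $n$. Then*

$$\mathcal A=\overline{q(x)\mathcal A+\mathcal Aq(x)}+\{p(x):p\in\mathcal P_{n-1}\}.$$

*Proof.* The right hand side is closed. Let $\varphi(a)=\langle aw,v\rangle$ be a functional that annihilates it.

First replace $v$ by its projection onto $[\mathbb Cw]$. Then $q(X)^*v$ lies in $[\mathbb Cw]$ and is orthogonal to it, so it is zero. Next replace $w$ by its projection onto $[\mathbb Cv]$. In the same way, $q(X)w=0$. Neither step changes $\varphi$. Lemma 3.4 and (3.8) now give $\varphi=0$. ∎

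For $d=1$ the irreducible representations of $\mathcal A$ are the evaluations at the points of $\Omega_1$. It is therefore natural to define the *number of zeros* of $a\in\mathcal A$ as

$$\nu(a)\equiv\sum_\pi\dim\ker\pi(a),$$

where $\pi$ runs over the equivalence classes of irreducible representations.

If every $\mu_i$ is the uniform measure on the unit circle, then (1.5) holds and $\mathcal A$ is the reduced $C^*$-algebra of the free group $\mathbb F_d$. We then write $u_i$ for the generators. The Cayley graph of $\mathbb F_d$ has the edges $\{g,u_ig\}$.

**THEOREM 4.2.** *(a) Let $x_1,\dots,x_d$ be freely independent bounded normal operators whose distributions satisfy (1.5). If $q\in F$ is nonzero, then $\nu(q(x))\le\deg q$.*

*(b) Let $q$ be a nonzero element of the group algebra $\mathbb C\mathbb F_d$, supported in a finite connected subset $\Sigma$ of the Cayley graph. Then $\nu(q)\le|\Sigma|-1$ in the reduced $C^*$-algebra of $\mathbb F_d$.*

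*Proof.* In case (a), let $S$ consist of all polynomials in $F$ of degree at most $\deg q$. In case (b), let $S\equiv\operatorname{span}\Sigma$, with $z_i$ acting on $\mathbb C\mathbb F_d$ by left multiplication by $u_i$. In both cases,

$$\delta(S)=1,\qquad\text{and}\qquad\delta(K)\ge1\ \text{ for every nonzero subspace }K\subset S. \tag{4.1}$$

In case (a) this follows as in (3.1). In case (b), the $|\Sigma|-1$ edges of $\Sigma$ give independent relations, so that $\delta(S)\le1$. The augmentation ideal $J$ of $\mathbb C\mathbb F_d$ is a free right module on the elements $u_i-1$, and $\bigcap_lJ^l=0$; see [6]. Hence $(e_i)\mapsto\sum_i(u_i-1)e_i$ maps $R(K)$ injectively into $K$. It is not onto, since otherwise $K\subset J^l$ for all $l$. This proves (4.1).

Choose irreducible representations $\pi_1,\dots,\pi_r$, any two of which are equal or inequivalent, and nonzero vectors $w_j\in\ker\pi_j(q)$. We require vectors that belong to the same representation to be linearly independent. We have to bound $r$.

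By Kadison's transitivity theorem [15], $w^{(j)}\equiv(w_1,\dots,w_j)$ is cyclic for $\pi_1\oplus\cdots\oplus\pi_j$. We place each $\pi_j$ in a realization and define

$$V_j\equiv Sw^{(j)},\qquad K_j\equiv\{p\in S:\ pw^{(j)}=0\},\qquad K_0\equiv S.$$

Since $q\in K_j$, Lemmas 3.1 and 3.2(1) together with (4.1) give $\delta(K_j)=1$ and $\delta(V_j)=0$. In the same way, $\delta(Sw_j)=0$.

We claim that $K_j\ne K_{j-1}$. This is clear for $j=1$, since $S$ contains an invertible element. Suppose that $K_j=K_{j-1}$ for some $j\ge2$. By Lemma 3.1, the map $T_0:pw^{(j-1)}\mapsto pw_j$ is well defined and admissible on $V_{j-1}$. Its graph is $V_j$. The space $V_{j-1}\oplus Sw_j$ has defect zero and lies between $V_j$ and $[V_j]$. On this space the map $(e,e')\mapsto e'-T_0e$ is admissible and nonzero, and it vanishes on $V_j$. This contradicts Lemma 3.2(2).

Thus $K_0\supsetneq K_1\supsetneq\cdots\supsetneq K_r\ne0$, and so $r\le\dim S-1$. This proves (b).

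In case (a), let $b_j$ be a nonzero element of least degree in $K_j$. By Lemma 3.3, $K_j=S\cap Fb_j$. If $\deg b_j=\deg b_{j-1}$, then $b_j$ is a scalar multiple of $b_{j-1}$, and hence $K_j=K_{j-1}$. So the degrees increase strictly, and $r\le\deg b_r\le\deg q$. ∎

## 5. Strict convexity and free independence.

We close with some informal comments on the assumptions.

The norm of $\mathcal A$ is not strictly convex, because $\mathcal A$ contains an isometric copy of $C(\Omega_1)$. As in [11], uniqueness is a property of the polynomials and not of the norm alone. Free independence enters through the inequality (2.2). For commuting operators, a joint eigenvector spans a space $W$ with $\sum_i\dim D_i(W)=d\dim W$, and so does the whole space $\mathbb C^N$ for any tuple of matrices. Free operators admit at most $\dim W$ relations, in every representation, just as a single operator does. One polynomial equation $q(X)w=0$ already uses up this allowance, and Section 2 describes the resulting case of equality.

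The integral condition in (1.5) is mild. If the integral is finite at $\lambda$, then the disk of radius $\rho$ about $\lambda$ has measure $o(\rho^2)$ as $\rho\to0$. So the condition holds whenever these disks have measure at least $c\rho^2$ for small $\rho$. On the real line, this allows densities that vanish like a square root, or even linearly.

The condition also places no restriction on the spectra beyond the absence of isolated points. Given such a compact set $\Omega\subset\mathbb R$, cover it for each $l$ by $O(2^l)$ open intervals of length $2^{-l}$ that meet it. Put an atomless measure of mass $4^{-l}$ on the part of $\Omega$ in each interval. The normalized sum of these measures has support $\Omega$ and satisfies (1.5).

We do not know whether the integral condition can be omitted from Theorem 3.5, and our proof gives no rate of convergence in Corollary 3.7.
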